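\documentclass{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnk}{\mathbb{R}^{n\times k}}
\newcommand{\Snn}{\mathcal{S}^{n\times n}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\sG}{\sigma_G}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{An elementary smoothed analysis of the penalized\\ Burer--Monteiro factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
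\maketitle

\begin{abstract}
The Burer--Monteiro approach solves a semidefinite program (SDP) with $m$ constraints by searching over factors with $k$ columns. Bhojanapalli, Boumal, Jain and Netrapalli proved that, if the constraints are penalized and the cost matrix is randomly perturbed, then all approximate second-order stationary points are approximately optimal once $k=\tilde\Omega(\sqrt m)$. Their proof imports an eigenvalue overcrowding theorem, which in turn imports a restricted invertibility theorem. We give a short proof that needs neither. Its core is Cramer's rule followed by a single conditioning. The conditions on the rank and on the accuracy, and the bound on the optimality gap, are those of the original theorem.
\end{abstract}

\section{Introduction}

Many relaxations in learning and combinatorial optimization take the form of a semidefinite program (SDP)
\begin{align}
 \underset{X\succeq0}{\mathrm{minimize}}\quad \ip{C}{X}\qquad\text{subject to}\quad \ip{A_i}{X}=b_i,\quad i=1,\dots,m,
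 \label{eq:sdp}
\end{align}
with symmetric $n\times n$ data. To avoid working with $n^2$ variables, Burer and Monteiro~\cite{bm03,bm05} substitute $X=UU^T$ with $U\in\Rnk$. This destroys convexity, and local methods then promise only an approximate second-order stationary point (SOSP).

Bhojanapalli, Boumal, Jain and Netrapalli~\cite{bbjn} showed that such a point is good enough in a smoothed model. Let $G$ be symmetric, with independent $\mathcal N(0,\sG^2)$ entries on and above the diagonal. For a penalty parameter $\mu>0$, put
\begin{align}
 F(X)=\ip{C+G}{X}+\mu\sum_{i=0}^m\left(\ip{A_i}{X}-b_i\right)^2,\qquad L(U)=F(UU^T).
 \label{eq:penalty}
\end{align}
For an SDP with compact feasible set, the term $i=0$ is a redundant constraint with $A_0\succ0$ and $b_0>0$, such as a trace constraint. Their main theorem~\cite[Theorem~4]{bbjn} says that, for $k$ of order $\sqrt m$ up to logarithms, with high probability every sufficiently accurate SOSP $U$ of $L$ gives a nearly optimal $UU^T$ for $F$ over $X\succeq0$.

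The difficulty is probabilistic. If $U$ is nearly stationary and far from rank deficient, then the matrix $\nabla F(UU^T)$ has many eigenvalues near zero. One must show that a shifted Gaussian matrix does this with probability exponentially small in $k^2$. For this, \cite{bbjn} invokes a theorem of Nguyen~\cite{nguyen}, which excludes $k$ eigenvalues from an interval of length about $\sG k/\sqrt n$.

We observe that intervals of length about $\sG\sqrt{k/n}$ suffice. The gradient is measured in Frobenius norm, so a constant fraction of the $k$ directions contribute to it, and their sum returns the missing factor $\sqrt k$. At this shorter length, the eigenvalue estimate has a direct proof of half a page.

\subsection{Main results}

\begin{itemize}
 \item We bound the probability that a shifted Gaussian matrix has $2p$ small eigenvalues by the probability that one of at most $n^{2p}$ Gaussian $p\times p$ matrices is small (Lemma~\ref{lem:crowd}).
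 \item We deduce that approximate first-order points are nearly rank deficient, in two directions rather than one (Theorem~\ref{thm:rank}).
 \item We obtain the main theorem of~\cite{bbjn} at full strength, with an explicit universal constant (Theorem~\ref{thm:main}). Its companion for positive definite costs follows as well (Theorem~\ref{thm:pd}).
\end{itemize}
The proof of Theorem~\ref{thm:main} uses linear algebra, Fubini's theorem and the Gaussian density. It quotes no result from the literature.

\subsection{Prior work}

\noindent\textbf{Factorization methods:}
Rank deficiency as a certificate of optimality goes back to~\cite{bm03,bm05,journee}. Boumal, Voroninski and Bandeira~\cite{bvb} showed, for smooth SDPs and generic costs, that exact stationary points are rank deficient when $k(k+1)/2>m$. The approximate version of this plan is due to~\cite{bbjn}, and we keep it. In particular, the deterministic Lemmas~\ref{lem:gap} and~\ref{lem:norm} below are adapted from Lemmas~3 and~4 there; we reprove them. Pumir, Jelassi and Boumal~\cite{pjb} carried the method of~\cite{bbjn} over to exactly constrained smooth SDPs. Cifuentes and Moitra~\cite{cm} found a second route, through a theorem on the volume of tubes around real algebraic varieties. For the constrained problem with a uniformly distributed perturbation, it reaches ranks close to $\sqrt{2m}$, at the price of larger powers of $n$ in the accuracy. Both routes delegate the probability estimate to a substantial outside theorem.

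\medskip
\noindent\textbf{Random matrix estimates:}
The closest antecedent of Lemma~\ref{lem:crowd} is \cite[Theorem~1.16 and Corollary~1.17]{nguyen}, which is stronger and covers non-Gaussian entries. We take from Nguyen the idea of finding a well-conditioned minor in an approximate kernel, and concluding that several columns lie near the span of the others. His tools include the restricted invertibility theorem of Naor and Youssef~\cite{ny} and small-ball estimates for projections of random vectors. We need only a minor of maximal determinant, the classical device behind Auerbach's lemma and maximal-volume approximation~\cite{gzt}. Conditioning on a principal submatrix to free an off-diagonal block is also a standard step for symmetric random matrices; see, for example,~\cite{vershynin}. Recently, Tang and Lim~\cite{tl} used a union bound over pivot indices for a different smoothed question, the bit complexity of SDP feasibility. Our contribution is to see that the shorter interval is enough, and to combine these simple devices into a complete proof.

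\subsection*{Notation}

We write $\Snn$ for the symmetric matrices, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the Euclidean and spectral norms. For $U\in\Rnk$, the numbers $\sigma_1(U)\ge\dots\ge\sigma_k(U)$ are the square roots of the eigenvalues of $U^TU$. Let $\calA(X)=(\ip{A_i}{X})_{i=1}^m$ and $b=(b_i)_{i=1}^m$, and let $\tA$ and $\tilde b$ include the index $i=0$ as well. The norms $\|\calA\|$ and $\|\tA\|$ are taken from the Frobenius norm to the Euclidean norm. We assume $\calA\ne0$ and put $\rho=\rank(\calA)$, so that $1\le\rho\le m$. The residue and the gradient of $F$ at $UU^T$ are
\[
 \tilde r(U)=\tA(UU^T)-\tilde b,\qquad S(U)=C+G+2\mu\tA^*(\tilde r(U)).
\]
Then $\nabla L(U)=2S(U)U$. Throughout, $c_0=10^9$. Any larger value also works, and we have not optimized it.

\section{Gaussian perturbations rarely leave many small eigenvalues}\label{sec:crowd}

\begin{definition}
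A matrix $S\in\Snn$ is \emph{$(q,t)$-singular} if $\|Sv\|_2\le t\|v\|_2$ for all $v$ in some $q$-dimensional subspace of $\R^n$.
\end{definition}

A matrix with $q$ eigenvalues in $[-t,t]$ is $(q,t)$-singular. The next lemma takes the place of the overcrowding theorem.

\begin{lemma}\label{lem:crowd}
For every fixed $M\in\Snn$, every integer $p\ge1$ and every $t>0$,
\[
 \Pr\left[M+G\text{ is $(2p,t)$-singular}\right]\le n^{2p}\left(\frac{e\,n\,t^2}{p\,\sG^2}\right)^{p^2/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:crowd}. It selects $2p$ rows of $M+G$ and gives the two halves different jobs. Discarding one half leaves room for $p$ test vectors in a kernel. The other half supplies $p$ fresh Gaussian rows, and all $p^2$ inner products of these rows with the test vectors are forced to be small.

\section{Approximate second-order points are nearly optimal}\label{sec:smooth}

We use the notions of approximate stationarity of~\cite{bbjn}. The statements of this section are proved in Appendix~\ref{app:smooth}.

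\begin{definition}
A point $U$ is an \emph{$\eps$-FOSP} (first-order stationary point) of $L$ if $\|\nabla L(U)\|_F\le\eps$. It is an \emph{$(\eps,\gamma)$-SOSP} if in addition $\lambda_{\min}(\nabla^2L(U))\ge-\gamma\sqrt\eps$.
\end{definition}

We begin with the deterministic certificate.

\begin{lemma}\label{lem:gap}
Let $k\ge2$, and let $U$ be an $(\eps,\gamma)$-SOSP of $L$ with $\sigma_{k-1}(U)^2\le\frac{\gamma\sqrt\eps}{8\mu\|\calA\|^2}$. Then
\begin{align}
 F(UU^T)-F(X)\le\gamma\sqrt\eps\,\Tr(X)+\tfrac12\eps\|U\|_F\qquad\text{for all }X\succeq0.
 \label{eq:gap}
\end{align}
\end{lemma}

With $\sigma_k$ in the hypothesis, the argument would require $\|\tA\|$ in place of $\|\calA\|$. A second small singular value lets us ignore $A_0$, and so obtain the accuracy condition exactly as it is stated in~\cite{bbjn}. The next theorem provides it at no extra cost.

\begin{theorem}\label{thm:rank}
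Let $k\ge3$ and $R\ge0$, and let $\calV\subseteq\Snn$ be a fixed subspace of dimension $d$. Except with probability at most
\begin{align}
 n^k\,e^{-k^2/3}\left(1+\frac{R}{\sG}\sqrt{\frac{c_0n}{k}}\right)^{d},
 \label{eq:fail}
\end{align}
every $Y\in\calV$ with $\|Y\|_F\le R$ and every $U\in\Rnk$ satisfy
\[
 \sigma_{k-1}(U)\le\frac{2\sqrt{c_0n}}{k\,\sG}\,\|(C+G+Y)U\|_F.
\]
\end{theorem}

We will use it under a rank condition of the form
\begin{align}
 k\ge3\left[\log(n/\delta)+\sqrt{\rho\log(1+\kappa)}\right],
 \label{eq:k}
\end{align}
with $\delta\in(0,1)$ and $\kappa\ge0$. Multiplying by $k/3$ and using $k\ge3\sqrt{\rho\log(1+\kappa)}$ gives $k^2/3\ge k\log(n/\delta)+3\rho\log(1+\kappa)$. Hence~\eqref{eq:k} implies
\begin{align}
 n^k\,e^{-k^2/3}\,(1+\kappa)^{3\rho}\le\delta.
 \label{eq:budget}
\end{align}

\subsection{Compact SDPs}

We apply Theorem~\ref{thm:rank} to $Y=2\mu\tA^*(\tilde r(U))$, so we need a bound on the residue. Assume, as in~\cite{bbjn}, that $A_0\succ0$ and $b_0>0$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $A_0$, and define
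\[
 T(c)=\max\left\{\left(\frac{\eps}{2\mu b_0\lambda_+}\right)^2,\ \frac1{\lambda_-^2}\left(\frac{c}{2\mu}+\frac32b_0\lambda_+\right)+\frac{\|b\|_2}{2\lambda_-}\right\}.
\]

\begin{lemma}\label{lem:norm}
If $\|C+G\|_2\le c$, then every $\eps$-FOSP $U$ of $L$ satisfies $\|U\|_F^2\le T(c)$ and $\|\tilde r(U)\|_2\le\|\tA\|\,T(c)+\|\tilde b\|_2$.
\end{lemma}

Put $B=\|\tA\|\,T\!\left(\|C\|_2+3\sG\sqrt n\right)+\|\tilde b\|_2$. This is the constant $B$ of~\cite[Theorem~4]{bbjn}.

\begin{theorem}[Global optimality, compact case]\label{thm:main}
Let $A_0\succ0$, $b_0>0$ and $\delta\in(0,1)$. Suppose that
\begin{align}
 \eps\le\left(\frac{\gamma k^2\sG^2}{32c_0n\mu\|\calA\|^2}\right)^{2/3}
 \quad\text{and}\quad
 k\ge3\left[\log\frac n\delta+\sqrt{\rank(\calA)\log\left(1+\frac{8\mu B\|\tA\|\sqrt{c_0n}}{\sG}\right)}\right].
 \label{eq:hyp}
\end{align}
Then, with probability at least $1-2\delta$, every $(\eps,\gamma)$-SOSP $U\in\Rnk$ of $L$ satisfies
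\[
 F(UU^T)-F(\tilde X)\le\gamma\sqrt\eps\,\Tr(\tilde X)+\tfrac12\eps\|U\|_F
\]
for all $\tilde X\succeq0$, and in particular for a global minimizer of $F$ over the positive semidefinite cone.
\end{theorem}

As in the proof in~\cite{bbjn}, the gap refers to the perturbed penalty objective~\eqref{eq:penalty}. A single event covers all SOSPs, and there is no restriction on $C$, $\sG$, $\gamma$ or $k$ beyond~\eqref{eq:hyp}.

\subsection{SDPs with positive definite cost}

When $C\succ0$, the cost itself keeps stationary points bounded. We then drop the redundant constraint by setting $A_0=0$ and $b_0=0$, so that $\|\tA\|=\|\calA\|$.

\begin{theorem}[Global optimality, positive definite case]\label{thm:pd}
Let $A_0=0$, $b_0=0$, $\lambda=\lambda_{\min}(C)>0$, $\delta\in(0,1/8]$ and $\sG\le\frac{\lambda}{4\sqrt{n\log(n/\delta)}}$. Suppose that~\eqref{eq:hyp} holds with
\[
 B=\|\calA\|\max\left\{\left(\frac{2\eps}\lambda\right)^2,\frac{2\mu}{\lambda}\|b\|_2^2\right\}+\|b\|_2.
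\]
Then, with probability at least $1-2\delta$, every $(\eps,\gamma)$-SOSP of $L$ satisfies~\eqref{eq:gap}.
\end{theorem}

This gives success probability at least $1-8\delta$ for every $\delta\in(0,1)$, which is~\cite[Theorem~5]{bbjn}.

\section{Conclusions and perspectives}

The smoothed guarantee for the penalized factorization does not require sharp information on the spacing of eigenvalues. An estimate that loses a factor $\sqrt k$ is enough, and Cramer's rule provides it. We have not improved the order of the rank or of the accuracy, and our constant $c_0$ is large. It would be interesting to know whether an equally short argument can approach the threshold $k\approx\sqrt{2m}$ of~\cite{cm} while keeping a mild dependence on $n$ in the accuracy.

\appendix

\section{Proof of Lemma~\ref{lem:crowd}: few small eigenvalues}\label{app:crowd}

\begin{proof}
Write $S=M+G$, and assume $2p\le n$, as otherwise the event is empty. For a set $I$ of $2p$ indices, let $\calE_I$ be the event that
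\[
 \text{for each $j\in I$, some $v_j\in\R^n$ agrees with $e_j$ on the coordinates in $I$ and has }\|Sv_j\|_2^2\le nt^2,
\]
where $e_j$ is the $j$th standard basis vector.

\emph{If $S$ is $(2p,t)$-singular, then some $\calE_I$ occurs.}
Let the columns of $P\in\R^{n\times2p}$ be a basis of the subspace in the definition. Choose the set of rows $I$ to maximize $|\det P_I|$. By Cramer's rule, all entries of $PP_I^{-1}$ lie in $[-1,1]$. Its columns $v_j$, $j\in I$, therefore have $\|v_j\|_2^2\le n$. They lie in the subspace and agree with $e_j$ on $I$, as required.

\emph{Each $\calE_I$ is unlikely.}
Fix $I$, and fix $J\subset I$ with $|J|=p$. Condition on all entries $G_{ab}$ with $a,b\notin J$. The system
\[
 w(j)=0\quad(j\in J),\qquad (Sw)(a)=0\quad(a\notin I)
\]
has $n-p$ linear equations, and its solution space depends only on the conditioned entries. Fix orthonormal solutions $w_1,\dots,w_p$, and define a $p\times p$ matrix $Z$ by
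\[
 Z_{jl}=(Sw_l)(j)=\sum_{a\notin J}(M_{ja}+G_{ja})\,w_l(a),\qquad j\in J,\quad 1\le l\le p.
\]
The entries $G_{ja}$ with $j\in J$ and $a\notin J$ are still independent $\mathcal N(0,\sG^2)$. Since the $w_l$ are orthonormal and vanish on $J$, the $p^2$ entries of $Z$ are independent Gaussians of variance $\sG^2$, with some means.

Now suppose that $\calE_I$ occurs. The vector $Sw_l$ is supported on $I$, where $v_j$ agrees with $e_j$. So $Z_{jl}=\ip{v_j}{Sw_l}=\ip{Sv_j}{w_l}$, and Bessel's inequality gives
\[
 \|Z\|_F^2\le\sum_{j\in J}\|Sv_j\|_2^2\le pnt^2.
\]
With $N=p^2$, the density of $Z$ is at most $(2\pi\sG^2)^{-N/2}$, and a ball of radius $s$ in $\R^N$ has volume at most $(2\pi es^2/N)^{N/2}$. Taking $s^2=pnt^2$ gives $\Pr[\calE_I]\le\big(ent^2/(p\sG^2)\big)^{p^2/2}$. Sum over the at most $n^{2p}$ sets $I$.
\end{proof}

\section{Proofs for Section~\ref{sec:smooth}}\label{app:smooth}

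\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Write $S=S(U)$. Since $F$ is quadratic,
\begin{align}
 F(UU^T+H)=F(UU^T)+\ip SH+\mu\|\tA(H)\|_2^2\qquad\text{for }H\in\Snn.
 \label{eq:expand}
\end{align}
Hence $\nabla L(U)=2SU$ and $\frac12\ip{V}{\nabla^2L(U)[V]}=\ip{S}{VV^T}+\mu\|\tA(UV^T+VU^T)\|_2^2$.

Let $x\in\R^n$ be a unit vector. The span of the last two right singular vectors of $U$ contains a unit vector $z$ with $x^TA_0Uz=0$, and $\|Uz\|_2\le\sigma_{k-1}(U)$. For $V=xz^T$, the term $i=0$ of $\tA(UV^T+VU^T)$ vanishes, so the second-order condition gives
\[
 x^TSx\ge-\tfrac12\gamma\sqrt\eps-4\mu\|\calA\|^2\sigma_{k-1}(U)^2\ge-\gamma\sqrt\eps.
\]
Thus $S\succeq-\gamma\sqrt\eps\,I_n$. By~\eqref{eq:expand}, for every $X\succeq0$,
\[
 F(UU^T)-F(X)\le\ip{SU}{U}-\ip SX\le\tfrac12\eps\|U\|_F+\gamma\sqrt\eps\,\Tr(X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Set $p=\lfloor k/3\rfloor\ge k/5$ and $t=\sG\sqrt{k/(c_0n)}$. Since $20e/c_0\le e^{-50/3}$, Lemma~\ref{lem:crowd} gives, for every fixed $M$,
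\begin{align}
 \Pr[M+G\text{ is $(2p,2t)$-singular}]\le n^k\,(20e/c_0)^{k^2/50}\le n^ke^{-k^2/3}.
 \label{eq:fixed}
\end{align}

Call $G$ \emph{bad} if $C+G+Y$ is $(2p,t)$-singular for some $Y\in\calV$ with $\|Y\|_F\le R$. Draw $Y'$ uniformly from the ball of radius $R+t$ about $0$ in $\calV$, independently of $G$. For a bad $G$, the matrix $C+G+Y'$ is $(2p,2t)$-singular whenever $\|Y'-Y\|_F\le t$, which has probability $(1+R/t)^{-d}$. By Fubini's theorem and~\eqref{eq:fixed},
\[
 \Pr[G\text{ is bad}]\cdot(1+R/t)^{-d}\le n^ke^{-k^2/3}.
\]
So $G$ is bad with probability at most~\eqref{eq:fail}.

Suppose $G$ is not bad, and take $Y$ and $U$ as in the statement. Then $S=C+G+Y$ has at most $2p-1$ eigenvalues in $[-t,t]$. Let $K$ be the space of $z\in\R^k$ for which $Uz$ is orthogonal to the corresponding eigenvectors. Its dimension $q$ is at least $k-2p+1\ge k/3+1$, and $\|SUz\|_2\ge t\|Uz\|_2$ on $K$. Let $s_1\ge\dots\ge s_q$ be the singular values of $U$ restricted to $K$. The min--max principle gives $s_{q-1}\ge\sigma_{k-1}(U)$. Summing over an orthonormal basis of $K$,
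\[
 \|SU\|_F^2\ge t^2\sum_{i=1}^qs_i^2\ge t^2\,\frac k3\,\sigma_{k-1}(U)^2=\frac{k^2\sG^2}{3c_0n}\,\sigma_{k-1}(U)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Put $u=\|U\|_F^2$ and $a=\ip{A_0}{UU^T}$. Using $\ip{y-b}{y}\ge-\|b\|_2^2/4$ with $y=\calA(UU^T)$, we get
\begin{align}
 \tfrac12\eps\sqrt u\ge\ip{S(U)U}{U}\ge\ip{C+G}{UU^T}+2\mu\left(a^2-b_0a-\tfrac14\|b\|_2^2\right).
 \label{eq:radial}
\end{align}
If $u$ exceeds the first term in $T(c)$, then the left side is at most $\mu b_0\lambda_+u$. Since $\lambda_-u\le a\le\lambda_+u$, it follows that
\[
 \lambda_-^2u^2\le\left(\frac c{2\mu}+\frac32b_0\lambda_+\right)u+\frac14\|b\|_2^2.
\]
For $\alpha,\beta\ge0$, the inequality $u^2\le\alpha u+\beta^2$ implies $u\le\alpha+\beta$. So $u$ is at most the second term in $T(c)$. Finally, $\|\tilde r(U)\|_2\le\|\tA\|u+\|\tilde b\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
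Put $\kappa=8\mu B\|\tA\|\sqrt{c_0n}/\sG$, so that~\eqref{eq:k} holds. From $B\ge3\|\tA\|\sG\sqrt n/(2\mu\lambda_-^2)$ and $\|\tA\|\ge\|A_0\|_F\ge\lambda_-$ we get $\kappa\ge12n$. In particular, $k\ge3$.

All entries of $G$ are at most $3\sG\sqrt k$ in absolute value, except with probability at most $2n^2e^{-9k/2}\le n^2e^{-k}\le\delta$. In that case
\[
 \|C+G\|_2\le\|C\|_2+3\sG n\sqrt k\le\sqrt{nk}\left(\|C\|_2+3\sG\sqrt n\right).
\]
Since $T(\theta c)\le\theta T(c)$ for $\theta\ge1$, Lemma~\ref{lem:norm} gives $\|\tilde r(U)\|_2\le\sqrt{nk}\,B$ at every $\eps$-FOSP.

Apply Theorem~\ref{thm:rank} with $\calV=\im\tA^*$ and $R=2\mu\|\tA\|\sqrt{nk}\,B$. Here $d\le\rho+1\le2\rho$ and, because $\kappa\ge n$,
\[
 1+\frac R{\sG}\sqrt{\frac{c_0n}k}=1+\frac{\sqrt n\,\kappa}4\le(1+\kappa)^{3/2}.
\]
By~\eqref{eq:budget}, the failure probability~\eqref{eq:fail} is at most $\delta$.

Outside these two exceptional events, take any $(\eps,\gamma)$-SOSP $U$ and put $Y=2\mu\tA^*(\tilde r(U))$. Then $\|Y\|_F\le R$ and $\|(C+G+Y)U\|_F\le\eps/2$. Together with the bound on $\eps$ in~\eqref{eq:hyp}, this yields
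\begin{align}
 \sigma_{k-1}(U)^2\le\frac{c_0n\,\eps^2}{k^2\sG^2}\le\frac{\gamma\sqrt\eps}{32\mu\|\calA\|^2}.
 \label{eq:finish}
\end{align}
Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\subsection{Proof for positive definite costs}

Only here do we need the standard estimate
\begin{align}
 \Pr\left[\lambda_{\min}(G)<-2\sG(\sqrt n+\sqrt s)\right]\le e^{-s}\qquad(s>0);
 \label{eq:edge}
\end{align}
compare~\cite[Theorem~II.11]{ds}. The usual argument covers our choice of diagonal variance. For unit vectors $x,y$, the variance of $x^TGx-y^TGy$ is at most $4\sG^2\|x-y\|_2^2$, so the Sudakov--Fernique inequality gives $\mathbb E\,\lambda_{\max}(-G)\le2\sG\sqrt n$. Moreover, $\lambda_{\max}(-G)$ is a $\sqrt2\sG$-Lipschitz function of independent standard Gaussians, and Gaussian concentration gives~\eqref{eq:edge}.

\begin{proof}[Proof of Theorem~\ref{thm:pd}]
Let $s=\log(n/\delta)\ge2$, so that $k\ge6$. We have $2\sG(\sqrt n+\sqrt s)\le\frac\lambda2(s^{-1/2}+n^{-1/2})\le\frac78\lambda$. By~\eqref{eq:edge}, $C+G\succeq\frac\lambda8I_n$ with probability at least $1-\delta$. In that case, inequality~\eqref{eq:radial}, which holds for any $A_0$ and now has $a=0$, shows that $u=\|U\|_F^2$ satisfies
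\[
 \tfrac18\lambda u\le\tfrac12\eps\sqrt u+\tfrac12\mu\|b\|_2^2
\]
at every $\eps$-FOSP. Thus $u\le\max\{(8\eps/\lambda)^2,\,8\mu\|b\|_2^2/\lambda\}$ and $\|\tilde r(U)\|_2\le16B$.

Apply Theorem~\ref{thm:rank} with $\calV=\im\calA^*$, $d=\rho$ and $R=32\mu B\|\calA\|$. With $\kappa=8\mu B\|\calA\|\sqrt{c_0n}/\sG$, the base of the power in~\eqref{eq:fail} is $1+4\kappa/\sqrt k\le(1+\kappa)^2$. By~\eqref{eq:budget}, the failure probability is at most $\delta$. Conclude by~\eqref{eq:finish} and Lemma~\ref{lem:gap}, as before.
\end{proof}

\end{document}
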